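# Another Round? How Often a Low-Memory Solver Must Reread the Kernel Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale solvers for kernel ridge regression (KRR) cannot store the $n\times n$ kernel matrix $K$, so they evaluate its entries repeatedly. When the effective dimension $d$ is polynomially below $\sqrt n$, the ASkotch solver reaches accuracy $\epsilon$ with linear memory and $O(n^2\log^3 n\,\log(1/\epsilon))$ evaluations. Known lower bounds stop at $\Omega(n^2)$, however small $\epsilon$ is. We determine how much rereading is necessary. Let $\epsilon=(d/n)^s$ for a fixed non-integer $s$, let $j=\lfloor s\rfloor$, and call $\binom n2$ evaluations a *pass*. We prove that every algorithm with $O(n)$ words of memory needs $\lceil 2j/3\rceil-o(1)$ passes. The bound is unconditional, and it allows randomization, unlimited computation, and adaptive access to individual entries. It is exact for kernel matrices with a flat spectrum. For arbitrary kernel matrices with $d$ polynomially below $\sqrt n$, we give a linear-memory solver that uses $j+o(1)$ passes. Thus, for $s>1$, the ASkotch bound can be improved by a factor of order $\log^4 n$ and no further. We also obtain the exact number of passes needed to compute $Ky,\dots,K^jy$ in linear memory.

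## 1 Introduction

Full kernel ridge regression requires the solution of the linear system

$$K_\lambda w_\star=y,\qquad K_\lambda:=K+\lambda I, \tag{1}$$

where $K$ is an $n\times n$ positive semidefinite (psd) kernel matrix. We call $w$ an *$\epsilon$-solution* if $\|w-w_\star\|_{K_\lambda}\le\epsilon\|w_\star\|_{K_\lambda}$. The difficulty of (1) is commonly measured by the effective dimension $d^\lambda(K)=\operatorname{Tr}(KK_\lambda^{-1})$.

A solver that can store $K$ needs to evaluate each entry only once, whatever the accuracy. At large $n$, a solver can store only a few vectors, and it recomputes entries as it needs them. Rathore et al. (2024) designed ASkotch for this setting. If $d^\lambda(K)\le d$, it stores $O(n)+\tilde O(d^2)$ numbers and uses $O(n^2\log^3n\,\log(1/\epsilon))$ kernel evaluations. They describe its runtime as near-optimal when $d=O(\sqrt n)$.

The available lower bounds support the factor $n^2$, but they do not explain any rereading. They leave open that a linear-memory solver could reach every inverse-polynomial accuracy with a fixed number of passes.

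In this work, we rule this out and find the rate at which passes buy accuracy. One pass can always reduce the error by a factor of about $n/d$. No linear-memory method can sustain a factor better than about $(n/d)^{3/2}$ per pass, and on flat spectra this rate is attained. Table 1 gives the counts.

| Method or bound | Memory (words) | Passes |
|---|---|---|
| Store $K$ | $O(n^2)$ | $1+o(1)$ |
| Nyström PCG of rank $\tilde O(d)$ | $\tilde O(nd)$ | $O(\log n)$ |
| ASkotch | $O(n)$ | $O(\log^4n)$ |
| **Theorem 3** (all spectra) | $O(n)$ | $j+o(1)$ |
| **Proposition 2** (flat spectra) | $O(n)$ | $\lceil 2j/3\rceil+o(1)$ |
| Earlier lower bounds | $O(n)$ | $\Omega(1)$, independent of $j$ |
| **Theorem 9** (lower bound, even for flat spectra) | $O(n)$ | $\lceil 2j/3\rceil-o(1)$ |

*Table 1: Cost of an $\epsilon$-solution for $d=n^a$ with $a<1/2$, $\epsilon=(d/n)^s$ with fixed non-integer $s>1$, and $j=\lfloor s\rfloor$. A word has $O(\log n)$ bits. "Flat" means $\|K\|\le\lambda d/n$.*

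### 1.1 Contributions

1. We prove that linear-memory KRR needs $\lceil 2j/3\rceil-o(1)$ passes (Theorem 9). To our knowledge, this is the first lower bound on kernel evaluations that keeps growing with the accuracy after the whole matrix has been read. For solvers that read rows or tiles, a version holds with polynomially more than linear memory.
2. We show that this count is exact for flat spectra and for computing Krylov sequences (Corollary 10).
3. We give a linear-memory solver for all spectra that uses $j+o(1)$ passes (Theorem 3). It is optimal for $j\le2$ and within a factor $3/2$ of optimal for every $j$.

These results are asymptotic, and they treat the kernel as an oracle, as ASkotch does. They do not restrict methods that exploit the geometry of a particular kernel.

### 1.2 Our Techniques

Our hard instance is a randomly weighted sparse graph with slightly too many edges to remember. An $\epsilon$-solution must account for walks of length up to $j$ in this graph. The proof has two parts.

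**Technical Contribution 1:** *An exact count of reads.* In $j$ successive matrix-vector products, each off-diagonal entry is used $2j$ times, once in each direction per product. We show that, in any schedule, a read of a typical entry serves at most three of these uses. A schedule with too few reads must therefore miss a *chain*: a large layered subgraph whose $i$-th layer goes unread during the $i$-th segment of the run (Lemma 6).

**Technical Contribution 2:** *A communication bound strong enough for adaptive access.* The chain that is missed can depend on the input. We show that the probability of missing any *fixed* chain and still succeeding is $n^{-\Omega(n)}$ (Lemma 7). The graph contains only $n^{o(n)}$ chains, so a union bound handles all adaptivity. The probability estimate is a real-valued, small-probability counterpart of the pointer-jumping bound of Viola and Wigderson (2009).

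### 1.3 Roadmap

Section 2 defines the model and gives the algorithms. Section 3 discusses earlier work. Section 4 introduces the hard instance and chains, Section 5 analyzes chains, and Section 6 states and proves the lower bound.

### 1.4 Notation

We write $N=\binom n2$, and $\mathbf 1$ is the all-ones vector. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{\max}$ is the largest absolute entry. Throughout, $a\in[0,1)$ and a non-integer $s>0$ are fixed, $n\to\infty$, and

$$d=n^a,\qquad \eta=d/n,\qquad \epsilon=\eta^s,\qquad j=\lfloor s\rfloor,\qquad \delta=(1-a)(s-j).$$

Thus $\epsilon=\eta^jn^{-\delta}$ and $\eta\le n^{-\delta}$. Implied constants may depend on fixed parameters, and $\tilde O$ hides powers of $\log n$.

## 2 Algorithms

We first specify what is counted. We then give one solver for flat spectra and one for all spectra.

### 2.1 The Model

**Definition 1 (Solver).** A *$(T,S)$-solver* keeps a state of $S$ bits. In each of $T$ steps, it selects an entry of $K$, receives its exact value, and updates the state. Its output is a function of the final state. The selection, update, and output rules are arbitrary measurable maps. They may also depend on $y$, $\lambda$, the step number, and a random seed. The solver uses $T/N$ *passes*.

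This is the usual branching-program model. It charges only for evaluations and for the information carried between them.

We consider psd matrices with $K_{ii}\le1$ and $n^{-O(1)}\le\lambda\le n^{O(1)}$. Let $\mathcal K_d$ be the class of instances with $d^\lambda(K)\le d$. Let $\mathcal F_d\subseteq\mathcal K_d$ be the *flat* instances, those with $\|K\|\le\eta\lambda$.

### 2.2 Three Products in Two Passes

**Algorithm 1.** Given $v_0$, initialize $v_1=v_2=v_3=0$.

1. For $i=1,\dots,n$, read $(K_{ik})_{k\ge i}$ and do the following.
   - Add $\sum_{k\ge i}K_{ik}v_0(k)$ to $v_1(i)$.
   - For each $k>i$, add $K_{ik}v_0(i)$ to $v_1(k)$ and $K_{ik}v_1(i)$ to $v_2(k)$.
2. For $i=n,\dots,1$, read $(K_{ik})_{k\ge i}$ and do the following.
   - Add $\sum_{k\ge i}K_{ik}v_1(k)$ to $v_2(i)$.
   - Add $\sum_{k\ge i}K_{ik}v_2(k)$ to $v_3(i)$.
   - For each $k>i$, add $K_{ik}v_2(i)$ to $v_3(k)$.

**Proposition 2 (Flat spectra).** A deterministic solver with $O(n)$ words finds an $\epsilon$-solution on $\mathcal F_d$ in $\lceil2j/3\rceil+o(1)$ passes.

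*Proof.* In the forward sweep, $v_1(i)$ is complete after the first update at index $i$. That sweep leaves $\sum_{k<i}K_{ik}v_1(k)$ in $v_2(i)$. In the backward sweep, $v_2(k)$ is therefore complete for every $k\ge i$ after the first update at index $i$. Hence $v_i=K^iv_0$ for $i\le3$.

Repeating Algorithm 1, with one ordinary pass for each leftover product, gives $Ky,\dots,K^jy$ in $\lceil2j/3\rceil+o(1)$ passes. The vector $w=\lambda^{-1}\sum_{i=0}^j(-K/\lambda)^iy$ satisfies $w_\star-w=(-K/\lambda)^{j+1}w_\star$. Its relative error is at most $\eta^{j+1}=o(\epsilon)$. Since $j$ is fixed, $O(\log n)$ bits per number make the rounding error $o(\epsilon)$ as well. ∎

### 2.3 A Solver for All Spectra

For general instances, we use a Nyström preconditioner whose rank is nearly $n$. It is too large to store, but it can be applied with $o(n^2)$ evaluations.

**Algorithm 2.**

1. Set $\bar K=K+\eta\lambda I$. By ridge leverage score sampling, select $\tilde O(d)$ landmarks whose Nyström approximation $\hat K$ satisfies $0\preceq Z:=\bar K-\hat K\preceq\frac\lambda2I$.
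2. Draw a list $J$ of $b=\lceil n/\log^2n\rceil$ independent indices with probabilities proportional to $Z_{ii}$. With $\zeta=16\log n$, define implicitly
$$\hat Z=Z_{:J}\big(Z_{JJ}+\zeta\operatorname{diag}(Z_{JJ})\big)^{-1}Z_{J:},\qquad Q=\hat K+\hat Z+\lambda I.$$
3. Starting from $w=0$, repeat $w\leftarrow w+Q^{-1}(y-K_\lambda w)$ a total of $j+1$ times.

**Theorem 3 (All spectra).** On $\mathcal K_d$, Algorithm 2 finds an $\epsilon$-solution with probability $1-o(1)$. It can be implemented with $j+o(1)$ passes, $O(n)+\tilde O(d^2)$ words, and $O(n^2)+\tilde O(nd^2)$ arithmetic operations.

For $a<1/2$, this is linear memory and $O(n^2)$ arithmetic, with no logarithmic factors. The proof is in Appendix A.

## 3 Related Work

### 3.1 Solvers

Besides ASkotch, solvers that exploit low effective dimension include Nyström PCG (Frangella et al., 2023), accelerated block methods (Dereziński, Needell, Rebrova, and Yang, 2025), and recursive preconditioning (Dereziński and Sidford, 2025). Their near-quadratic bounds carry logarithmic factors.

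Algorithm 2 combines known tools: the sampler of Musco and Musco (2017), multi-level Nyström preconditioning (Dereziński, Musco, and Yang, 2025), and coordinate descent on a Nyström residual (Lok and Rebrova, 2025). Algorithm 1 combines the usual symmetric product with the forward-backward sweeps that Zhang et al. (2023) use for sparse matrix powers; see also Eisenstat (1981). Our contribution there is the proof that no schedule does better.

### 3.2 Lower Bounds

The closest result is due to Fernández, Woodruff, and Yasuda (2019), who show that KRR requires $\Omega(nd/\epsilon)$ evaluations at moderate accuracy. Their model has unlimited memory, so no bound in it can go beyond reading $K$ once. Our result concerns $\epsilon\ll d/n$, after their bound saturates. Backurs et al. (2017) prove a conditional $n^{2-o(1)}$ time bound at high accuracy. Matrix-vector lower bounds (Dereziński, Epperly, and Meyer, 2026; Shamir, 2026) grow with $\log(1/\epsilon)$, but they do not apply to solvers that access entries, such as ASkotch and Algorithm 1.

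For exact linear system solving, Abrahamson (1991) proves that time multiplied by words of memory is $\Omega(n^3)$; see also Beame et al. (2024). With $n$ words this gives $\Omega(n^2)$. Sharan et al. (2019) prove memory-sample tradeoffs for regression when samples cannot be reread. Garg et al. (2026) prove data structure bounds for approximating entries of matrix powers.

Superlinear time bounds for decision problems are known through embedded rectangles (Beame et al., 2001, 2003). Our problem has the additional difficulty that a candidate solution can be *checked* in one pass. An argument that also applies to nondeterministic programs therefore cannot give our bound.

We borrow four ideas from this literature:

- the union bound over memory states (Borodin and Cook, 1982);
- the use of a large alphabet to pay for access patterns (Beame et al., 2001);
- the Cauchy–Schwarz cube argument (Babai et al., 1992);
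- the elimination of players by running many copies of a protocol (Viola and Wigderson, 2009).

## 4 Key Quantities in the Lower Bound

From now on $j\ge1$. Set $q=\lceil2j/3\rceil$, fix $\gamma\in(0,1)$, and consider a $(T,S)$-solver with $T\le(q-\gamma)N$.

### 4.1 The Hard Instance

Let $\log^3n\le\Lambda\le n^{\delta/(3j)}$. Draw a graph $G$ on $[n]$ by including each edge independently with probability $\Lambda/n$. Its expected number of edges is $M=\Lambda(n-1)/2$. Give the edges independent uniform weights in $[0,1]$, and let $X$ be the weighted adjacency matrix. The instance is

$$K=I+\frac{X}{2\Lambda},\qquad\lambda=\frac2\eta,\qquad y=\mathbf 1. \tag{2}$$

Let $e(W)$ count the edges inside a vertex set $W$. We call $G$ *typical* if all its degrees lie in $[\Lambda/2,2\Lambda]$ and

$$\big|e(W)-M|W|^2/n^2\big|\le n\Lambda^{2/3}=o(M)\qquad\text{for all }W\subseteq[n]. \tag{3}$$

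For typical $G$ we have $\|X\|\le2\Lambda$ for every choice of weights. Then $0\preceq K\preceq2I$, and (2) belongs to $\mathcal F_d$.

### 4.2 Phases

Divide the run into a constant number $r$ of consecutive *phases*, each of at most $\lceil T/r\rceil$ steps. Let $F_t$ be the set of edges of $G$ read in phase $t$. A solver that cannot remember where the edges are finds them essentially no faster than by scanning.

**Lemma 4.** If $S=o(n\Lambda)$, then with probability $1-o(1)$ the graph is typical and

$$|F_t|\le(q-\gamma/2)M/r\qquad\text{for all }t\in[r]. \tag{4}$$

*Proof.* By Chernoff bounds, a given degree is out of range with probability $e^{-\Omega(\Lambda)}$, and a given set violates (3) with probability $e^{-\Omega(n\Lambda^{1/3})}$. Union bounds give typicality.

For (4), fix the seed and fix in advance a weight for every pair of vertices. Run phase $t$ from a fixed state. Each newly queried pair is an edge with probability $\Lambda/n$, independently of the earlier answers in this phase. The number of edges found is thus dominated by a binomial variable with mean at most $(q-\gamma)M/r+1$. It violates (4) with probability $e^{-\Omega(M)}$. Take a union bound over the $r2^S$ choices of phase and starting state. ∎

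### 4.3 Chains

Let $\ell$ and $1/\theta$ be positive integers, and write $m_i=\ell^{i-1}$.

**Definition 5 (Chain).** A *$(\theta,\ell)$-chain* in $G$ of depth $k\in[j]$ consists of:

- disjoint vertex sets $V_0,\dots,V_k$ with $|V_k|\ge\theta n$;
- for each $i\in[k]$, a set $E_i$ of edges between $V_{i-1}$ and $V_i$, in which every vertex of $V_i$ has degree exactly $3m_i$ and every vertex of $V_{i-1}$ has degree at most $3m_i/\theta$;
- integers $1=t_0\le t_1\le\dots\le t_k=r+1$.

A run *misses* the chain if $E_i\cap F_t=\emptyset$ whenever $t_{i-1}\le t<t_i$.

A run that misses a chain may read $E_i$ as often as it likes outside the $i$-th time segment.

## 5 Analysis of Chains

We show that a short run must miss some chain, and that a run which misses a given chain almost never succeeds.

### 5.1 Short Runs Miss a Chain

**Lemma 6.** There are $r$ and $\theta$, depending only on $j$ and $\gamma$, such that the following holds for large $n$. If $G$ is typical, (4) holds, and $3\ell^{j-1}\le\theta\Lambda$, then the run misses some $(\theta,\ell)$-chain.

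*Proof.* Choose $\alpha>0$ with $23j^2\sqrt{j\alpha}<\gamma/2$, and let $r=\lceil j/\alpha^2\rceil$. Then $|F_t|\le\alpha^2M$ for every $t$.

We define a time $\tau_i(z)$ at which coordinate $z$ of the $i$-th product is nearly complete. Set $\tau_0\equiv1$. For adjacent $x,z$, let

$$\operatorname{arr}_i(x,z)=\min\{t\ge\tau_{i-1}(x):xz\in F_t\},$$

with value $r+1$ if there is no such $t$. Let $\tau_i(z)$ be the $\lceil\alpha\Lambda\rceil$-th largest of these values over the neighbors $x$ of $z$. At least $\alpha\Lambda$ neighbors satisfy $\operatorname{arr}_i(x,z)\ge\tau_i(z)$, and we call them *late*. Fewer than $\alpha\Lambda$ satisfy the strict inequality.

**Step 1: for some $k\le j$, at least $\alpha n$ vertices have $\tau_k=r+1$.** Suppose not. We discard three small sets of edges and show that each remaining edge is read in at least $q$ phases.

Call an edge *served* if, for every $i\in[j]$ and both of its orientations $(x,z)$, it is read in some phase in $[\tau_{i-1}(x),\tau_i(z)]$. An unserved edge has $\operatorname{arr}_i(x,z)>\tau_i(z)$ or $\tau_i(z)=r+1$ for some $i$ and some orientation. The number of unserved edges is therefore at most

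$$j(n\cdot\alpha\Lambda+\alpha n\cdot2\Lambda)\le7j\alpha M.$$

Let $W_t$ be the set of vertices $x$ with $t\in\{\tau_1(x),\dots,\tau_j(x)\}$, so that $\sum_t|W_t|\le jn$. Call an edge *tied* if, for some $t$, it lies in $F_t$ and has both endpoints in $W_t$. By (3) and $\min\{u,v\}\le\sqrt{uv}$, the number of tied edges is at most

$$\sum_{t=1}^r\min\{\alpha^2M,e(W_t)\}\le\sum_{t=1}^r\alpha M\frac{|W_t|}n+o(M)\le j\alpha M+o(M).$$

For $1\le i<j$, let $B_i=\{x:\tau_{i+1}(x)\le\tau_i(x)\}$. A served edge $xz$ inside $B_i$ satisfies

$$\tau_i(x)\le\tau_{i+1}(z)\le\tau_i(z)\le\tau_{i+1}(x)\le\tau_i(x).$$

These times are all equal, and the edge is read at that time, so it is tied. Hence $e(B_i)\le8j\alpha M+o(M)$, and (3) gives $|B_i|\le3\sqrt{j\alpha}\,n$. At most $13j\sqrt{j\alpha}\,M$ edges touch $\bigcup_iB_i$.

At least $(1-23j\sqrt{j\alpha})M$ edges are therefore served, untied, and disjoint from every $B_i$. Fix such an edge $xz$. The two sequences

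$$\tau_0(x),\tau_1(z),\tau_2(x),\dots\qquad\text{and}\qquad\tau_0(z),\tau_1(x),\tau_2(z),\dots$$

are nondecreasing. Each defines $j$ consecutive closed intervals, and all $2j$ intervals contain a phase in which $xz$ is read.

Let $t$ be a phase in which $xz$ is read. Within one sequence, the number of intervals containing $t$ is at most one more than the number of interior terms equal to $t$. Because the edge is untied, $t$ occurs among $\tau_1,\dots,\tau_j$ for at most one endpoint. Because that endpoint lies in no $B_i$, it occurs at most once. So $t$ lies in at most three of the $2j$ intervals, and the edge is read in at least $\lceil2j/3\rceil=q$ phases.

It follows that

$$\sum_t|F_t|\ge q\big(1-23j\sqrt{j\alpha}\big)M>(q-\gamma/2)M,$$

which contradicts (4).

**Step 2: extracting the chain.** Let $R=(r+1)^j$. We give each vertex a label at each level, starting with $h_0\equiv(1)$. Given $i$ and $z$, let $h$ be a most frequent value of $h_{i-1}$ among the late neighbors of $z$ at level $i$. Set $h_i(z)=(h,\tau_i(z))$, and call the late neighbors with label $h$ the *parents* of $z$ at level $i$. There are at least $\alpha\Lambda/R$ of them.

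By Step 1, some label $(t_0,\dots,t_k)$ with $t_k=r+1$ is shared by at least $\alpha n/R$ vertices. Put $U_i=\{z:h_i(z)=(t_0,\dots,t_i)\}$. The parents of $z\in U_i$ lie in $U_{i-1}$, and their edges to $z$ are unread in the phases $t_{i-1}\le t<t_i$.

Choose $\theta\le\alpha/(4R(j+1))$ with $1/\theta$ an integer. Color the vertices independently and uniformly with $0,\dots,k$, and let $V_i$ consist of the vertices of $U_i$ with color $i$. Since $\Lambda\ge\log^3n$, Chernoff bounds give a coloring in which $|V_k|\ge\theta n$ and every $z\in V_i$ has at least $2\theta\Lambda$ parents in $V_{i-1}$.

Let each $z\in V_i$ divide $3m_i$ units of flow equally among these parents. Each edge carries at most $3m_i/(2\theta\Lambda)\le1$, and each vertex of $V_{i-1}$ receives at most $3m_i/\theta$. Integrality of flows gives the set $E_i$.

Finally, replace each $t_i$ by $\max\{t_0,\dots,t_i\}$. This makes the times nondecreasing and only shrinks the intervals $[t_{i-1},t_i)$. ∎

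### 5.2 A Run That Misses a Chain Almost Never Succeeds

Set $c=\frac{\delta\theta}6(\theta/8)^{j-1}$. In this subsection we assume

$$2^jS\le c\,\ell\,n\log_2n\qquad\text{and}\qquad30(3\ell^j)^j\le n^c. \tag{5}$$

**Lemma 7.** Fix a typical graph $G$, the seed, and a $(\theta,\ell)$-chain in $G$. For large $n$, the probability over the weights that the run both misses this chain and returns an $\epsilon$-solution is at most $n^{-cn/2^j}$.

We deduce this from a bound for a communication game on the chain.

#### 5.2.1 A Communication Game

Let $A_i\in\mathbb R^{V_i\times V_{i-1}}$, for $i\in[k]$, be supported on $E_i$. The supported entries are all independent, and each is uniform on some fixed interval of length one inside $[-1,1]$.

There are $k$ players. Player $i$ sees every matrix except $A_i$. The players act once each, in the order $1,\dots,k$, and each passes a message to the next. Player $k$ outputs a vector, and the players succeed if it is within $n^{(1-\delta)/2}$ of $A_k\cdots A_1\mathbf 1$.

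**Proposition 8.** For large $n$, every deterministic protocol with messages of $S'=2^jS$ bits succeeds with probability at most $n^{-cn}$.

We use the following inequality of Finner (1992). If $f_1,f_2,\dots$ are nonnegative functions of independent variables, and each variable is an argument of at most $\Delta$ of them, then $\mathbb E\prod_zf_z\le\prod_z(\mathbb Ef_z^\Delta)^{1/\Delta}$.

*Proof.* For $Y\in\mathbb R^{V_{i-1}\times m_i}$ and $z\in V_i$, let $Y_z$ be the $3m_i\times m_i$ submatrix whose rows are indexed by the $E_i$-neighbors of $z$. Define

$$\Gamma_i(Y)=\prod_{z\in V_i}\det(Y_z^TY_z)^{1/2}.$$

We first prove two estimates, writing $m=m_i$.

*(a) If $\Gamma_i(Y)>0$, then $A_iY$ has density at most $3^{nm}/\Gamma_i(Y)$.* By Cauchy–Binet, some $m\times m$ minor of $Y_z$ has absolute value at least $3^{-m}\det(Y_z^TY_z)^{1/2}$. Condition on the entries of row $z$ of $A_i$ that do not multiply the rows of this minor. Row $z$ of $A_iY$ then has density at most the reciprocal of that absolute value. The rows are independent, which gives (a).

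*(b) For $\xi\ge1\ge u$, the set $\{Y:\|Y\|_{\max}\le\xi,\ \Gamma_i(Y)\le u\}$ has volume at most $(5\xi)^{nm}u^{\theta/2}$.* If $Y$ is standard Gaussian, then $\det(Y_z^TY_z)$ is distributed as a product of independent variables $\chi^2_p$ with $2m<p\le3m$. Each satisfies

$$\mathbb E(\chi_p^2)^{-m}=\frac1{(p-2)(p-4)\cdots(p-2m)}\le1.$$

Each row of $Y$ occurs in at most $3m/\theta$ of the matrices $Y_z$. Finner's inequality with $f_z=\det(Y_z^TY_z)^{-\theta/3}$ gives $\mathbb E\,\Gamma_i(Y)^{-2\theta/3}\le1$. Hence $\Pr(\Gamma_i(Y)\le u)\le u^{\theta/2}$. The Gaussian density exceeds $1/5$ on $[-1,1]$, which proves (b) for $\xi=1$. The general case follows by scaling, since $\Gamma_i(Y/\xi)\le\Gamma_i(Y)$.

Now let $c_i=\frac{\delta\theta}6(\theta/8)^{k-i}\ge c$. Call $Y\in\mathbb R^{V_{i-1}\times m_i}$ *$i$-spread* if

$$\|Y\|_{\max}\le\prod_{h<i}3m_h\qquad\text{and}\qquad\Gamma_i(Y)\ge n^{-c_inm_i}.$$

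In the *$(i,Y)$-game*, only players $i,\dots,k$ and matrices $A_i,\dots,A_k$ take part, and messages have $m_iS'$ bits. The goal is to approximate every column of $A_k\cdots A_iY$ to within $n^{(1-\delta)/2}$. We prove the following by downward induction on $i$.

> If $Y$ is $i$-spread, every protocol for the $(i,Y)$-game succeeds with probability at most $n^{-c_inm_i}$.

The vector $\mathbf 1$ is $1$-spread, so the case $i=1$ proves the proposition.

*Base case.* For $i=k$, the only player sees nothing, so the output is fixed. Put $\nu=|V_k|\in[\theta n,n]$. A ball of radius $n^{(1-\delta)/2}$ in $\mathbb R^\nu$ has volume at most

$$(2\pi en/\nu)^{\nu/2}n^{-\delta\nu/2}\le\big(\sqrt{2\pi e/\theta}\;n^{-3c_k}\big)^n.$$

By (a), the success probability is at most $(3\sqrt{2\pi e/\theta}\,n^{-2c_k})^{nm_k}\le n^{-c_knm_k}$.

*Inductive step.* Let $i<k$ and $m'=m_{i+1}=\ell m_i$. Suppose a protocol for the $(i,Y)$-game succeeds with probability greater than $n^{-c_inm_i}$. Run it on $\ell$ independent copies $A_i^{(1)},\dots,A_i^{(\ell)}$ of $A_i$, using the same $A_{i+1},\dots,A_k$ each time. By Jensen's inequality, all the runs succeed with probability greater than $n^{-c_inm'}$.

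Let $Y'=[A_i^{(1)}Y,\dots,A_i^{(\ell)}Y]$. Its entries are bounded by $\prod_{h\le i}3m_h\le\xi:=(3\ell^j)^j$. By (a), its density is at most $(3n^{c_i})^{nm'}$. Since $\theta c_{i+1}/2=4c_i$, estimate (b) and (5) give

$$\Pr\big(Y'\text{ is not }(i+1)\text{-spread}\big)\le\big(15\xi n^{-3c_i}\big)^{nm'}\le\tfrac12n^{-c_inm'}.$$

We can therefore fix the copies so that $Y'$ is $(i+1)$-spread and all runs succeed with probability at least $\frac12n^{-c_inm'}$ over $A_{i+1},\dots,A_k$.

Player $i$ does not see $A_i$, and so sends the *same* message in all $\ell$ runs. By (5), this message takes at most $2^{m_iS'}\le n^{c_inm'}$ values. For one of these values, the probability that it is sent and all runs succeed is at least $\frac12n^{-2c_inm'}$.

Build that value into the protocol, and let players $i+1,\dots,k$ carry out the $\ell$ runs in parallel. Their messages have $m'S'$ bits. They win the $(i+1,Y')$-game with probability at least $\frac12n^{-2c_inm'}>n^{-c_{i+1}nm'}$, contradicting the induction hypothesis. ∎

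#### 5.2.2 Proof of Lemma 7

*Proof.* Let $\mathcal E$ be the event in the lemma and $p$ its probability. Fix the weights outside $\bigcup_iE_i$ so that $\mathcal E$ has conditional probability at least $p$.

Draw two independent copies, numbered $0$ and $1$, of the weights on each $E_i$. For $\omega\in\{0,1\}^k$, let $X_\omega$ use copy $\omega_i$ on $E_i$. By $k$ applications of Cauchy–Schwarz, all $2^k$ matrices $X_\omega$ lie in $\mathcal E$ with probability at least $p^{2^k}$. Fix the copies numbered $0$ so that this remains true.

Let $A_i\in\mathbb R^{V_i\times V_{i-1}}$ be copy $1$ minus copy $0$ on $E_i$. These matrices are distributed as in Proposition 8. Moreover, $X_\omega=X_0+\sum_i\omega_i\tilde A_i$, where $\tilde A_i$ is the symmetric $n\times n$ matrix with blocks $A_i$ and $A_i^T$.

Player $i$ simulates the phases $t_{i-1}\le t<t_i$ on all $2^k$ inputs and passes on the $2^k$ states. Any query to $E_i$ is answered with zero. If every $X_\omega$ lies in $\mathcal E$, no such query occurs. The simulation is then faithful, and player $k$ obtains an $\epsilon$-solution $w_\omega$ for each input.

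It remains to recover the product. Put $\beta=1/(1+\lambda)\in[\eta/3,\eta/2]$ and $\sigma=\beta/(2\Lambda)$, so that $\|\sigma X_\omega\|\le\beta$. The exact solution for input $X_\omega$ is $\beta(I+\sigma X_\omega)^{-1}\mathbf 1$. An $\epsilon$-solution is within $\epsilon\sqrt n/\lambda\le2\epsilon\beta\sqrt n$ of it. Therefore

$$\Big\|\beta^{-1}w_\omega-\sum_{h=0}^k(-\sigma X_\omega)^h\mathbf 1\Big\|\le2(\epsilon+\beta^{k+1})\sqrt n. \tag{6}$$

The alternating sum $\sum_\omega(-1)^{k-|\omega|}X_\omega^h$ vanishes for $h<k$. For $h=k$, it is the sum of the products of $\tilde A_1,\dots,\tilde A_k$ in all $k!$ orders. Only the order $\tilde A_k\cdots\tilde A_1$ contributes to the rows in $V_k$. Indeed, only $E_k$ touches $V_k$, only $E_{k-1}$ among the remaining layers touches $V_{k-1}$, and so on.

Player $k$ outputs the restriction to $V_k$ of

$$\beta^{-1}(-\sigma)^{-k}\sum_\omega(-1)^{k-|\omega|}w_\omega.$$

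Recall that $\epsilon\le\eta^kn^{-\delta}$, $\beta\le n^{-\delta}$, and $\Lambda\le n^{\delta/(3j)}$. By (6), the distance from the output to $A_k\cdots A_1\mathbf 1$ is at most

$$2(4\Lambda)^k(\epsilon\beta^{-k}+\beta)\sqrt n\le4(12\Lambda)^kn^{1/2-\delta}\le n^{(1-\delta)/2}.$$

Proposition 8 now gives $p^{2^k}\le n^{-cn}$. ∎

## 6 The Lower Bound

Call a solver *tiled* if there is a list of $O(n)$ sequences of distinct entries, fixed independently of $K$, such that every run reads a concatenation of sequences from the list. The next sequence may be chosen adaptively. Rows, half-rows, and the blocks of a partition into $\sqrt n\times\sqrt n$ submatrices are examples.

**Theorem 9 (Rereading is necessary).** Let $j\ge1$ and $\gamma\in(0,1)$. There is $\kappa>0$, depending only on $a,s,\gamma$, such that the following holds. Suppose a $(T,S)$-solver satisfies

$$T\le\big(\lceil2j/3\rceil-\gamma\big)\binom n2,$$

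and either

1. $S=O\big(n(\log n)^{1+1/j}\big)$, or
2. the solver is tiled and $S\le n^{1+\kappa}$.

Then there is an instance in $\mathcal F_d$ on which it returns an $\epsilon$-solution with probability $o(1)$. The instance has unit diagonal, $\|K\|\le2$, $\lambda=2n/d$, and $y=\mathbf 1$.

The first case covers every solver that stores a constant number of vectors. The second shows that row and tile methods cannot lower the count by using polylogarithmically more memory. Since $K_\lambda$ has condition number $1+o(1)$ on these instances, the obstruction comes from memory and cannot be removed by better conditioning.

### 6.1 When Is the Bound Exact?

**Corollary 10.** Let $j\ge1$, and consider solvers with $O(n)$ words and success probability at least $2/3$.

1. On $\mathcal F_d$, the optimal number of passes is $\lceil2j/3\rceil\pm o(1)$.
2. On $\mathcal K_d$ with $a<1/2$, it lies between $\lceil2j/3\rceil-o(1)$ and $j+o(1)$. In particular, the optimal number of kernel evaluations is
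$$\Theta\!\left(n^2\,\frac{\log(1/\epsilon)}{\log(n/d)}\right),$$
with absolute implied constants for large $n$.
3. Fix $C>0$. For psd $K$ with unit diagonal and $\|K\|\le2$, the optimal number of passes for computing $Ky,\dots,K^jy$, each to error $n^{-C}\|y\|$, is $\lceil2j/3\rceil\pm o(1)$.

*Proof.* The first two items combine Theorem 9 with Proposition 2 and Theorem 3. Algorithm 1 gives the upper bound in the third.

For its lower bound, take $s=j+\frac12$ and choose $a<1$ with $(1-a)(j+1)\le C$. On the instances of Theorem 9, substituting the computed vectors into $\lambda^{-1}\sum_{i\le j}(-K/\lambda)^iy$ gives relative error $O(\eta^{j+1}+n^{-C})=o(\epsilon)$. ∎

### 6.2 Proof of Theorem 9

*Proof.* Take $r$ and $\theta$ from Lemma 6, take $c$ as in Section 5.2, and set

$$\ell=\Big\lceil\frac{2^jS}{c\,n\log_2n}\Big\rceil.$$

Run the solver on the random instance (2).

In the first case, choose $\Lambda=\log^3n$. Then $\ell=O((\log n)^{1/j})$, so $S=o(n\Lambda)$, $3\ell^{j-1}\le\theta\Lambda$, and (5) holds. By Lemmas 4 and 6, with probability $1-o(1)$ the graph is typical and the run misses some chain.

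A chain is determined by its depth, its times, the layer (if any) of each vertex, and at most $3\ell^{j-1}$ neighbors per vertex. The number of chains in a typical graph is therefore at most

$$j(r+1)^j(j+2)^n(2\Lambda)^{3\ell^{j-1}n}=\exp\Big(O\big(n(\log n)^{1-1/j}\log\log n\big)\Big)=n^{o(n)}.$$

Condition on the graph and the seed, and apply Lemma 7 to each chain. The overall success probability is at most

$$o(1)+n^{o(n)}\,n^{-cn/2^j}=o(1).$$

In the second case, choose $\Lambda=n^{(j+1)\kappa}$ and note that $\ell\le n^\kappa$. The constants $r,\theta,c$ do not depend on $\kappa$. For small enough $\kappa$, we have $\Lambda\le n^{\delta/(3j)}$, and the hypotheses of all three lemmas hold.

The entries read in one phase form a union of whole tiles and at most two contiguous pieces of tiles. For a fixed graph and seed, $(F_1,\dots,F_r)$ thus takes only $2^{O(n)}$ values. Select one missed chain for each value that satisfies (4), and take the union bound over these $2^{O(n)}$ chains. The success probability is again $o(1)$.

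In both cases the graph is typical with probability $1-o(1)$. Averaging gives an instance with a typical graph on which the success probability is $o(1)$. ∎

## 7 Conclusion

For linear-memory KRR with effective dimension polynomially below $\sqrt n$, each factor of $n/d$ in accuracy costs between $n^2/3$ and $n^2/2$ kernel evaluations on average. The growth of ASkotch's cost with $\log(1/\epsilon)$ is therefore unavoidable, although its coefficient can be reduced from $n^2\log^3n$ to $O(n^2/\log n)$.

Three questions remain open. We do not know the exact count on $\mathcal K_d$ for $j\ge3$. We have not extended the bound for fully adaptive solvers to $n\operatorname{polylog}(n)$ memory. Finally, our analysis holds $s$ fixed, so it does not determine the cost of superpolynomial accuracy.

## Appendix A. Proof of Theorem 3

We analyze Algorithm 2 in exact arithmetic and then account for rounding. A run that exceeds the stated budgets is stopped and counted as a failure.

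### A.1 The Landmarks

Musco and Musco (2017) prove the following for their recursive sampler. Given a psd matrix whose $\mu$-effective dimension is $O(d)$, with probability $1-O(1/n)$ it returns $\tilde O(d)$ landmarks whose Nyström residual lies between $0$ and $\mu I$. It uses $\tilde O(nd)$ evaluations and $\tilde O(nd^2)$ arithmetic operations.

The sampler keeps index sets of geometrically decreasing size. It computes each score from one row restricted to the current sample and the inverse of a regularized sampled principal submatrix. Computing the scores one at a time therefore takes $O(n)+\tilde O(d^2)$ words.

We have $d^\lambda(\bar K)\le d+n\eta=2d$, so $d^{\lambda/2}(\bar K)\le4d$. Apply the sampler to $\bar K$ with $\mu=\lambda/2$, and let $L$ be the landmark set. With $U=\bar K_{:L}$, we have $\hat K=U\bar K_{LL}^{-1}U^T$. Since $Z\preceq\bar K$ and $Z\preceq\frac\lambda2I$,

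$$\operatorname{Tr}Z\le\sum_i\min\{\lambda_i(\bar K),\lambda/2\}\le\tfrac32\lambda\,d^\lambda(\bar K)\le3d\lambda.$$

We store $\bar K_{LL}$, $U^TU$, and the diagonal of $Z$. These can be computed one row of $U$ at a time, within the same costs as the sampler. For $P=\hat K+\lambda I$, the Woodbury formula gives

$$P^{-1}=\lambda^{-1}\big(I-U(U^TU+\lambda\bar K_{LL})^{-1}U^T\big).$$

Applying $P^{-1}$ therefore costs $\tilde O(nd)$ evaluations.

### A.2 The Quality of the Preconditioner

Let $z_i=Z^{1/2}e_i$ and $\Sigma=\sum_{i\in J}z_iz_i^T/(\zeta Z_{ii})$, counting repetitions. The Woodbury formula gives

$$Z-\hat Z=Z^{1/2}(I+\Sigma)^{-1}Z^{1/2}.$$

The summands of $\Sigma$ are independent, psd, and of norm $1/\zeta$. Also $\mathbb E\Sigma=Z/\rho$, where

$$\rho=\zeta\operatorname{Tr}(Z)/b=O(\eta\lambda\log^3n).$$

The matrix Chernoff bound (Tropp, 2012) states that a sum of independent psd matrices of norm at most $1/\zeta$, with mean $I$, is at least $\frac12I$ except with probability $ne^{-\zeta/8}=1/n$. Apply it to $I+\Sigma$ conjugated by $(I+Z/\rho)^{-1/2}$, splitting the identity into $\lceil\zeta\rceil$ equal deterministic summands. This gives $I+\Sigma\succeq\frac12(I+Z/\rho)$, and hence

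$$0\preceq Z-\hat Z\preceq2\rho I.$$

Now $Q-K_\lambda=\eta\lambda I-(Z-\hat Z)$ and $Q\succeq\lambda I$. The operator $I-Q^{-1}K_\lambda$ is self-adjoint in the $K_\lambda$ inner product, and its eigenvalues have absolute value $O(\eta\log^3n)$. After $j+1$ updates, the relative error is

$$O\big((\eta\log^3n)^{j+1}\big)=o(\epsilon).$$

The first update needs no product with $K$. Each of the other $j$ needs one, at a cost of $N+n$ evaluations.

### A.3 Applying the Preconditioner

To apply $\hat Z$, we multiply by $Z_{J:}$, solve a system with $H=Z_{JJ}+\zeta\operatorname{diag}(Z_{JJ})$, and multiply by $Z_{:J}$. The two multiplications cost $O(nb)$ evaluations, using $Z=\bar K-U\bar K_{LL}^{-1}U^T$.

Since $H\succeq\frac12\operatorname{diag}(H)$, exact minimization along a uniformly random coordinate multiplies the expected squared $H$-norm error by at most $1-1/(2b)$ (Leventhal and Lewis, 2010). By Markov's inequality, $O(b\log n)$ steps give any fixed inverse-polynomial accuracy with probability $1-O(1/n)$.

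If we maintain $U_{J:}^Tu$ along with the iterate $u$, a step costs $O(b+|L|)$ evaluations and $O(b+|L|^2)$ operations. One application of $\hat Z$ thus costs $O(nb+b^2\log n)=O(nb)$ evaluations.

To solve $Qx=g$, iterate $x\leftarrow P^{-1}(g-\hat Zx)$. Since $0\preceq\hat Z\preceq Z\preceq P/2$, each iteration at least halves the $P$-norm error. So $O(\log n)$ iterations suffice, at a total cost of $O(nb\log n)=O(n^2/\log n)$ evaluations and $O(n^2/\log n)+\tilde O(nd^2)$ operations. We store a constant number of vectors of length at most $n$ and a constant number of $|L|\times|L|$ matrices.

### A.4 Rounding

Scale $y$ to unit norm. Since $\bar K\succeq\eta\lambda I$, we have $\bar K_{LL}\succeq\eta\lambda I$, and the Schur complement satisfies $Z_{ii}\ge\eta\lambda$ for $i\notin L$. Every matrix that we invert therefore has eigenvalues between $n^{-O(1)}$ and $n^{O(1)}$.

Each of the three nested iterations runs for polynomially many steps. Each is nonexpansive in a norm that is within a factor $n^{O(1)}$ of the Euclidean norm. Rounding stored numbers to $C\log_2n$ bits, and solving the inner systems to accuracy $n^{-C}$, thus changes the output by at most $n^{O(1)-C}$.

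In the sampler, a small relative error in the weights causes a relative error of the same order in the next level's scores. Rounding therefore changes the law of the samples by at most $n^{O(1)-C}$ in total variation. A large enough constant $C$ makes both effects negligible. ∎
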